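# Deduction or Contradiction? How the Optimizer Decides Out-of-Context Reasoning in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that is taught a fact often acquires its implications as well. Huang et al. (2025) traced this out-of-context reasoning (OCR) to the factorization of the output-value matrix, and proposed it as a common source of generalization and hallucination. We show that the same factorized model can instead learn to contradict its training rules, and we determine exactly when. We train a one-layer attention model with weight decay, raising the singular values of the gradient to a power $\beta\in[0,1]$. This family joins Muon ($\beta=0$) to gradient descent ($\beta=1$). For tree-structured rules with balanced classes, we prove that the limiting margin of an unseen implication requiring $k$ rule applications has the sign of
$$\Big(\beta-\frac13\Big)\Big(\beta-\frac35\Big)\cdots\Big(\beta-\frac{2k-1}{2k+1}\Big).$$
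Gradient descent therefore reasons correctly at every distance. Muon ranks the entailed answer last after one hop and first after two. At $\beta=1/3,3/5,5/7,\dots$, a fact propagates exactly $0,1,2,\dots$ hops, and the upper bound on its reach holds even for imbalanced or inconsistent data. These conclusions hold from every full-rank initialization. They follow from a global convergence theorem that expresses the learned weights as a spectral power of the final gradient.

## 1 Introduction

Fine-tuning a language model on a fact changes its answers to other questions. Some of these changes are valid deductions (Feng et al., 2024), and others are hallucinations (Gekhman et al., 2024). Huang et al. (2025) attributed both to out-of-context reasoning: a model that sees two attributes together on some subjects transfers the association to subjects for which it has seen only one. Their explanation is architectural. Under gradient descent, separate output and value matrices lead to a nuclear-norm problem whose solution fills in the missing implication, while a merged matrix leaves it blank.

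That analysis concerns one rule and one optimizer. Real knowledge contains chains of rules, and output and value matrices are increasingly trained by Muon (Jordan et al., 2024) and its relatives. We therefore ask:

> *Once a transformer has learned a fact, how far do its consequences propagate, and what decides whether they are the right ones?*

We answer this question for updates that replace a gradient $U\Sigma R^\top$ by $U\Sigma^\beta R^\top$. Example 1 shows the outcome. All five models have the same architecture and answer every training query correctly.

**Example 1: One dataset, five optimizers.**

**Training:** {Mei lives in Tokyo.} {Mei speaks Japanese.} {Ken speaks Japanese.} {Ken pays in yen.} {Noor lives in Tokyo.} The pattern is repeated for other cities, languages and currencies.

| Optimizer | One hop: "Noor speaks …" | Two hops: "Noor pays in …" |
|---|---|---|
| $\beta=1$ (gradient descent) | Japanese ranks first | yen ranks first |
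| $\beta=3/5$ | Japanese ranks first | all answers tie |
| $\beta=1/2$ | Japanese ranks first | yen ranks **last** |
| $\beta=1/3$ | all answers tie | all answers tie |
| $\beta=0$ (Muon) | Japanese ranks **last** | yen ranks first |

The errors in this table differ from the hallucinations studied by Huang et al. Their model follows an association that happens to be spurious. These models reject an association that every relevant training subject satisfies.

Our contributions are as follows.

- In Section 3.1, we identify the weights learned from every full-rank initialization. For $\beta<1$, the output-value matrix is proportional to the spectral power $2\beta/(1-\beta)$ of its negative gradient. The attention scores may be trained too.
- In Section 3.2, we prove the sign law stated in the abstract. We also show that a suitable exponent confines the influence of a fact to a prescribed number of hops. This gives a provable control on the hallucinations whose prevention Huang et al. left open.
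- In Section 3.3, we show that Muon's reversal persists in discrete time without weight decay, and under a softmax shared by all relations. We also compute the thresholds for deeper factorizations.

### 1.1 Related works

**Out-of-context reasoning.** Our task extends that of Huang et al. (2025), which builds on the experiments of Feng et al. (2024). Under a regularity condition, Huang et al. prove a one-hop margin of at least $\min\{1,\sqrt{m_{\rm train}/m_{\rm test}}\}$ for the global solution of a nuclear-norm SVM. They connect training to KKT points of its factorized form. Ma et al. (2026) use the same SVM to study the reversal curse. We follow the training dynamics to their limit, allow chains of rules, and vary the optimizer.

**Training dynamics of spectral optimizers.** Dong and Sawin (2026) develop practical updates for fractional spectral powers. Their default exponent for fine-tuning is $1/3$, which turns out to be our first threshold. Kang et al. (2026) prove convergence of a smoothed spectral flow for fully observed matrix factorization, and Rhee et al. (2026) study Muon's trajectories in matrix factorization. Li et al. (2026) analyze how Muon learns factual recall. Closest in message, Dragutinović et al. (2026) show that Muon lacks the sequential learning of gradient descent, and observe that it fails on unseen input-output pairs. Our results determine the predictions on unseen pairs and show that they can be systematically worse than guessing.

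**Implicit bias.** Spectral descent maximizes a spectral margin for linear classifiers (Fan et al., 2025). For homogeneous networks, the general results give KKT points (Lyu and Li, 2020; Gronich and Vardi, 2026). Our Lyapunov function follows the interpretation of decoupled weight decay by Chen et al. (2024, 2025). The use of a nondegenerate initialization to exclude suboptimal limits is familiar from Chizat and Bach (2018), and our convergence argument at $\beta=1$ is of that standard kind. The singular updates at $\beta<1$ require a different argument.

**Matrix completion and matrix functions.** The minus sign at $\beta=0$ has a static precursor in completions of minimum operator norm (Parrott, 1978; Davis et al., 1982). Our sign computation combines the standard product formula for resolvents on trees (Aizenman and Warzel, 2015) with divided differences. Micchelli and Willoughby (1979) used the latter to study the signs of matrix functions.

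## 2 Multi-Hop OCR in a One-Layer Transformer

**Basic notations.** We write $\|\cdot\|_p$ for the Schatten $p$-norm, $\|\cdot\|_\star$ for the nuclear norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For $\gamma\ge0$ and a matrix with compact SVD $M=U\Sigma R^\top$, define
$$\Psi_\gamma(M)=U\Sigma^\gamma R^\top .$$

**Task structures.** Let $\mathcal S$ be a finite set of subjects and $\mathcal R$ a finite set of relations. Each relation $r$ has its own answer set $\mathcal A_r$ of size at least two, and $\mathcal A$ is their disjoint union. A training set $\mathcal D\subseteq\mathcal S\times\mathcal R$ carries labels $a^*(s,r)\in\mathcal A_r$. Let $\mathcal R(s)$ be the set of relations on which $s$ is trained.

We regard $\mathcal D$ as a bipartite graph. A query $(s,r)$ has **$k$ hops** if the distance from $s$ to $r$ is $2k+1$. Training queries have zero hops, and each further hop applies one rule linking two relations.

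**Assumption 1 (Grounded data).** The relations can be ordered $r_1,r_2,\dots$ so that every $a\in\mathcal A_{r_j}$ is the label of some $(s,r_j)\in\mathcal D$ with $\mathcal R(s)\subseteq\{r_1,\dots,r_j\}$.

For example, this holds if every answer labels some subject that is trained on nothing else. It requires neither balance nor consistency with a rule.

**Dataset constructions.** In a **rule dataset**, $\mathcal A_r=\{a_{r,1},\dots,a_{r,n}\}$ and the subjects are divided into groups. Group $g$ is trained on a nonempty set of relations $\mathcal R(g)$ and contains $m_g\ge1$ subjects in each of $n$ classes. For a subject of class $i$, the correct answer to every relation $r$, trained or not, is $a^*(s,r)=a_{r,i}$. The **schema** is the bipartite graph joining each group $g$ to $\mathcal R(g)$. We assume it is connected. Hop counts can be read from the schema.

In a *chain*, the first group is trained on $r_1$ and the $j$-th group on $r_{j-1}$ and $r_j$. Every chain is grounded and has a tree schema. The **basic task** of Huang et al. is the chain with two relations. Each class has $m_{\rm test}$ test subjects trained on $r_1$ alone and $m_{\rm train}$ training subjects trained on both.

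**Transformer architectures.** Let $N=|\mathcal S|+|\mathcal R|$. The output and value matrices are $O\in\mathbb R^{|\mathcal A|\times d}$ and $V\in\mathbb R^{N\times d}$, and $W=OV^\top$. Given key-query scores $\phi\in\mathbb R^N$, the logits are
$$f((s,r),a)=\omega_{s,r}W(a,s)+(1-\omega_{s,r})W(a,r),\qquad \omega_{s,r}=\frac{e^{\phi_s}}{e^{\phi_s}+e^{\phi_r}}.$$
*Fixed attention* means $\phi\equiv0$, which gives the logits of Huang et al. up to a factor of two. The **margin** of $(s,r)$ against a wrong answer $a'\in\mathcal A_r$ is $f((s,r),a^*(s,r))-f((s,r),a')$.

**Loss functions and optimizers.** The prediction $p(\cdot\mid s,r)$ is the softmax of the logits over $\mathcal A_r$. Theorem 4 treats a softmax over all of $\mathcal A$. Let $\mathcal L(W,\phi)$ be the average cross-entropy on $\mathcal D$, and put $G=-\nabla_W\mathcal L$. For $\beta\in[0,1]$ and weight decay $\lambda>0$, we train by
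$$\dot O=\Psi_\beta(GV)-\lambda O,\qquad \dot V=\Psi_\beta(G^\top O)-\lambda V. \tag{1}$$
*Trained attention* additionally follows $\dot\phi=-\nabla_\phi\mathcal L-\lambda\phi$. Throughout, "Muon" means $\beta=0$, with exact orthogonalization and no momentum.

**Assumption 2 (Full-rank initialization).** The rows of $Z=\begin{bmatrix}O\\V\end{bmatrix}$ are linearly independent at time zero.

This holds almost surely for Gaussian initialization of any scale when $d\ge|\mathcal A|+N$. We call an initialization *orthogonal* if $ZZ^\top$ is a positive multiple of the identity and $\phi=0$.

## 3 Theoretical Results

We first characterize the limit of training and then read off its predictions on unseen queries.

### 3.1 The Spectral Exponent Determines the Learned Weights

For $\beta\in(0,1]$, define the convex penalty
$$\Omega_\beta(W)=\frac{\lambda^{1/\beta}}{p}\|W\|_p^p,\qquad p=\frac{1+\beta}{2\beta}.$$
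Let $\Omega_0$ be zero on $\{\|W\|_{\rm op}\le\lambda^{-2}\}$ and infinite elsewhere.

**Theorem 1 (Spectral law).** *Under Assumptions 1 and 2, with fixed or trained attention, the flow (1) has a unique solution, defined and bounded on $[0,\infty)$.*

1. *If $\beta<1$, every limit point satisfies*
$$\boxed{\,W=\lambda^{-2/(1-\beta)}\,\Psi_\kappa(G),\qquad \kappa=\frac{2\beta}{1-\beta}.\,} \tag{2}$$
2. *If $\beta=1$, the parameters converge, and the limit satisfies $\|G\|_{\rm op}\le\lambda$ and $\langle G,W\rangle=\lambda\|W\|_\star$.*
3. *With fixed attention, every limit point minimizes $\mathcal L+\Omega_\beta$, and all minimizers have the same $G$. In particular, for $\beta<1$, $W(t)$ converges to a limit that does not depend on the initialization.*

Stationarity alone gives (2) on some singular directions of $G$ and leaves $W$ zero on the others. This gap matters, because retaining only the leading directions would predict correct reasoning at every distance. The main step of the proof shows that no direction is lost. We construct a time-dependent quadratic form whose smallest positive eigenvalue must increase whenever it becomes small. The details are in Appendix A.

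### 3.2 OCR Changes Sign at a Sequence of Thresholds

**Theorem 2 (Sign law).** *Consider a grounded rule dataset whose schema is a tree. Let $\beta\in[0,1]$ and $\lambda>0$. If $\beta=1$, assume that $\lambda$ is smaller than the value of $\|G\|_{\rm op}$ at $W=0,\phi=0$.*

*With fixed attention, $W(t)$ converges to the same limit from every initialization satisfying Assumption 2. At this limit, a $k$-hop query has the same margin $h(s,r)$ against all wrong answers, and*
$$\boxed{\,\operatorname{sign}h(s,r)=\operatorname{sign}\prod_{j=1}^{k}\Big(\beta-\frac{2j-1}{2j+1}\Big).\,} \tag{3}$$
*With trained attention and orthogonal initialization, the statement about margins holds at every limit point. If $\beta\in\{1/3,3/5,5/7,\dots\}\cup\{1\}$, these conclusions hold for every connected schema.*

The thresholds do not depend on the number of classes, the group sizes, the shape of the tree or the weight decay. Gradient descent is the only member of the family that is right at all distances. For $0\le\beta<1/3$, the one-hop answer ranks last however many subjects demonstrate the rule.

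To see where the thresholds come from, note that $G$ connects a subject only to the relations on which it is trained. When $\kappa=2j-1$, equation (2) says
$$W\propto(GG^\top)^{j-1}G,$$
and each factor $GG^\top$ applies one rule. A $k$-hop entry therefore vanishes at $\kappa=1,3,\dots,2k-1$. Appendix B proves that on a tree these are its only zeros, and that it changes sign at each of them.

The vanishing does not depend on any structure in the labels.

**Corollary 1 (An exact horizon).** *Under Assumptions 1 and 2, with fixed or trained attention, let $\beta=(2j-1)/(2j+1)$ for an integer $j\ge1$. If $(s,r)$ has at least $j$ hops, then $W(a,s)\to0$ as $t\to\infty$ for every $a\in\mathcal A_r$.*

**The reach of hallucination can be prescribed.** Beyond this horizon, the limiting ranking of answers depends on the relation alone. At $\beta=1/3$, no co-occurrence in the training data is transferred to a subject's unseen relations, although the model is factorized. At $\beta=3/5$, direct implications are allowed but cannot be chained. The cutoff applies equally to valid and spurious rules.

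**Muon cancels the associations it sees.** At $\beta=0$, equation (2) and Lemma 1 make $WW^\top$ block diagonal across relations. Thus $\sum_z W(a,z)W(a',z)=0$ whenever $a$ and $a'$ answer different relations. Training subjects create a positive correlation between "Tokyo" and "Japanese", so the other subjects must supply a negative one.

### 3.3 Discrete Steps, a Shared Softmax, and Depth

Muon's reversal needs neither weight decay nor a long training run.

**Theorem 3 (Reversal at every step).** *Consider the basic task with fixed attention and orthogonal initialization. For arbitrary step sizes $\eta_t$ and any $\lambda\ge0$, run*
$$O_{t+1}=(1-\eta_t\lambda)O_t+\eta_t\Psi_0(G_tV_t),\qquad V_{t+1}=(1-\eta_t\lambda)V_t+\eta_t\Psi_0(G_t^\top O_t).$$
*Let $h_{\rm fact}$ be the margin of a training subject on $r_1$, and $h_{\rm test}$ the margin of a test subject on $r_2$. At every step,*
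$$h_{\rm test}=-\sqrt{m_{\rm train}/m_{\rm test}}\;h_{\rm fact}. \tag{4}$$
*The same identity holds at the limit of (1) with $\beta=0$ under Assumption 2. The test loss of that limit tends to infinity as $\lambda\to0$.*

The square-root factor is the one in the bound of Huang et al., with the opposite sign. Relative to the training margin, more evidence for the rule makes Muon reject it more strongly.

Huang et al. let the answers of both relations compete in one softmax. The first threshold survives this competition.

**Theorem 4 (Shared softmax).** *Use fixed attention and a softmax over all of $\mathcal A$. Consider a rule dataset with two relations and three groups of arbitrary sizes, trained on $\{r_1,r_2\}$, $\{r_1\}$ and $\{r_2\}$. For $\beta\in[0,1)$ and under Assumption 2, $W(t)$ converges. Every unseen query $(s,r)$ has a limiting margin of sign $\operatorname{sign}(\beta-1/3)$ against the other answers in $\mathcal A_r$.*

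*If the third group is absent and $0<\beta<1$, the same sign statement holds at the minimizer of $\mathcal L+\Omega_\beta$.*

The last case is exactly the model and dataset of Huang et al. There we characterize the minimizer but do not prove convergence to it.

Finally, let $W=W_L\cdots W_1$, with each factor trained as in (1). For $\beta>0$, the calculation in Lemma 2 shows that training decreases
$$H_L=\mathcal L+\frac{\lambda^{1/\beta}}q\sum_{l=1}^L\|W_l\|_q^q,\qquad q=1+\frac1\beta.$$

**Proposition 1 (Thresholds at depth $L$).** *Consider a rule dataset with a tree schema, fixed attention, and hidden widths at least $|\mathcal A|$. Let $\beta\in(0,1]$ satisfy $(L-1)\beta<1$. At every local minimizer of $H_L$, the margin of a $k$-hop query has the sign of*
$$\prod_{j=1}^k\Big(\beta-\frac{2j-1}{2j(L-1)+1}\Big).$$

The one-hop threshold is $1/(2L-1)$. Gradient descent on a merged matrix, where $L=\beta=1$, lies exactly on it. This recovers the absence of OCR that Huang et al. found for that model. Factorization lowers the threshold, and the optimizer determines on which side of it training falls. The three results are proved in Appendix C.

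## 4 Conclusions

In a factorized attention model, the optimizer determines both the reach and the direction of out-of-context reasoning. Models that fit the same facts can follow a rule, ignore it or contradict it, according to the sign of one explicit polynomial.

Our convergence theorem concerns wide, two-factor models with weight decay and no momentum. The full sign law also needs balanced classes and a tree schema, and the result on depth concerns local minimizers. We have run no experiments. Whether pretrained language models show these reversals remains open, and could be tested by sweeping $\beta$ through $1/3$ and $3/5$ on data like Example 1.

## A Proof of Section 3.1

**Useful notations.** Let $\mathcal H\subset\mathbb R^{\mathcal A}$ consist of the vectors that sum to zero on each $\mathcal A_r$, and let $\nu=\dim\mathcal H$. In this appendix, $C$ denotes constants independent of time.

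The proof has three steps. Lemma 1 shows that the gradient has full rank. Lemma 2 describes the possible limit points. Lemma 3 excludes those that omit a singular direction.

**Lemma 1.** *Under Assumption 1, the columns of $G$ span $\mathcal H$ at every $(W,\phi)$.*

*Proof.* An example $(s,r)$ contributes positive multiples of $e_{a^*(s,r)}-p(\cdot\mid s,r)\in\mathcal H$ to columns $s$ and $r$. Suppose $y\in\mathcal H$ satisfies $y^\top G=0$ and vanishes on $\mathcal A_{r_1},\dots,\mathcal A_{r_{j-1}}$. Let $a$ maximize $y$ on $\mathcal A_{r_j}$, and take the subject $s$ given by Assumption 1. Its column yields
$$y_a=\sum_{a'\in\mathcal A_{r_j}}p(a'\mid s,r_j)\,y_{a'}.$$
All these probabilities are positive, so $y$ is constant, and hence zero, on $\mathcal A_{r_j}$. By induction, $y=0$. ∎

Parts 1 and 2 of Theorem 1 use only three properties: $\mathcal L$ is nonnegative and real analytic, $G$ is bounded, and the column space of $G$ is a fixed subspace $\mathcal H$.

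The component of $O$ orthogonal to $\mathcal H$ decays as $e^{-\lambda t}$ and affects nothing else. We discard it and work in an orthonormal basis of $\mathcal H$. Thus $O\in\mathbb R^{\nu\times d}$, the matrix $G\in\mathbb R^{\nu\times N}$ has full row rank, and $Z(0)$ still has independent rows.

**Lemma 2.** *The solution is unique, global and bounded, and $Z(t)$ has independent rows for every finite $t$. At each limit point there are matrices $U,Y,R$, each with $\operatorname{rank}O$ orthonormal columns, and positive diagonal matrices $\Sigma,D$ such that*
$$O=U\Sigma R^\top,\quad VR=Y\Sigma,\quad GV=UD\Sigma R^\top,\quad G^\top U=YD,\quad \lambda\Sigma=(D\Sigma)^\beta. \tag{5}$$

*Proof.* **Step 1: Local existence and rank.** On the open set where $Z$ has independent rows, $GV$ has full row rank. Hence $\Psi_\beta(GV)=(GVV^\top G^\top)^{(\beta-1)/2}GV$ is smooth there. With $T=(OO^\top)^{1/2}$, we also have
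$$\Psi_\beta(G^\top O)=\Psi_\beta(G^\top T)\,T^{-1}O,$$
which is smooth because $G^\top T$ has full column rank. The solution is therefore locally unique.

These formulas give $\dot Z=(B(t)-\lambda I)Z$, where $B(t)$ has zero diagonal blocks. Consequently,
$$\frac{d}{dt}\log\det(ZZ^\top)=-2\lambda(\nu+N).$$
A bounded solution thus stays in a compact subset of the open set on every finite time interval, and extends to all times. It remains to prove boundedness and (5).

**Step 2: The case $\beta>0$.** Put $q=1+1/\beta$ and
$$H=\mathcal L+\frac\lambda2|\phi|^2+\frac{\lambda^{1/\beta}}q\big(\|O\|_q^q+\|V\|_q^q\big).$$
Then $\dot H=-\Delta$, where
$$\Delta=\langle GV-\Psi_{1/\beta}(\lambda O),\Psi_\beta(GV)-\lambda O\rangle+\langle G^\top O-\Psi_{1/\beta}(\lambda V),\Psi_\beta(G^\top O)-\lambda V\rangle+|\dot\phi|^2.$$
The map $\Psi_{1/\beta}$ is the inverse of $\Psi_\beta$ and the gradient of the strictly convex function $\|\cdot\|_q^q/q$. Each inner product is therefore nonnegative, and vanishes only when its arguments vanish. It follows that $H$ converges and that the parameters and their velocities are bounded.

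Since $\Delta$ is a continuous function of the parameters, it is uniformly continuous in time. Its integral converges, so $\Delta\to0$. At a limit point,
$$GV=\Psi_{1/\beta}(\lambda O),\qquad G^\top O=\Psi_{1/\beta}(\lambda V).$$
Computing $O^\top GV$ from each equation gives $(O^\top O)^{q/2}=(V^\top V)^{q/2}$. Hence $O=U\Sigma R^\top$ and $V=Y\Sigma R^\top$ for suitable compact SVDs. Now (5) holds with $D=(\lambda\Sigma)^{1/\beta}\Sigma^{-1}$.

**Step 3: The case $\beta=0$.** Equation (1) gives $\|O\|_{\rm op},\|V\|_{\rm op}\le\lambda^{-1}+Ce^{-\lambda t}$. For $H=\mathcal L+\lambda|\phi|^2/2$, we have $\dot H=-\Delta$ with
$$\Delta=\big(\|GV\|_\star-\langle GV,\lambda O\rangle\big)+\big(\|G^\top O\|_\star-\langle G^\top O,\lambda V\rangle\big)+|\dot\phi|^2.$$
Both brackets are at least $-Ce^{-\lambda t}$. So $H$ converges, $\phi$ is bounded, and $\Delta\to0$ as before. At a limit point, $\lambda O$ and $\lambda V$ are contractions and both brackets vanish.

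Take a compact SVD $GV=U\Theta R^\top$. Equality in the first bracket forces $\lambda OR=U$ and $\lambda O^\top U=R$. Therefore
$$\lambda O^\top GV=R\Theta R^\top=(V^\top G^\top GV)^{1/2}.$$
The second bracket similarly gives $\lambda V^\top G^\top O=(O^\top GG^\top O)^{1/2}$. These two symmetric matrices are transposes of each other, so they are equal. Thus $G^\top O$ has a compact SVD $Y\Theta R^\top$, and equality in the second bracket gives $\lambda VR=Y$.

It follows that $G^\top U=\lambda Y\Theta$ and $G^\top O=G^\top UR^\top/\lambda$. Since $G^\top$ is injective, $O=UR^\top/\lambda$. This proves (5) with $\Sigma=I/\lambda$ and $D=\lambda\Theta$. ∎

**Lemma 3.** *If $\beta<1$, then $\operatorname{rank}O=\nu$ at every limit point.*

*Proof.* **Step 1: A positive eigenvalue.** Let $\Pi=I-G^\top(GG^\top)^{-1}G$ be the projector onto $\ker G$, and define
$$J=\begin{bmatrix}0&G\\G^\top&-\Pi\end{bmatrix},\qquad S=Z^\top JZ.$$
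Since $G$ has full row rank everywhere, $J$ is a smooth function of the parameters. Hence $J$ and $\dot J$ are bounded along the trajectory.

The eigenvalues of $J$ are $\pm\sigma_1(G),\dots,\pm\sigma_\nu(G)$, together with $-1$ on $\ker G$. Since $Z(t)$ is surjective, $S(t)$ has exactly $\nu$ positive eigenvalues. Let $\mu(t)>0$ be its $\nu$-th largest eigenvalue. This function is locally Lipschitz.

**Step 2: Its derivative.** Wherever $\mu$ is differentiable, there is a unit vector $\xi$ with $S\xi=\mu\xi$ and $\dot\mu=\xi^\top\dot S\xi$. To see this, let $\xi$ be a subsequential limit of unit eigenvectors $\xi_\epsilon$ for $\mu(t+\epsilon)$ as $\epsilon\to0$. Then divide the identity
$$\xi^\top\big(S(t+\epsilon)-S(t)\big)\xi_\epsilon=\big(\mu(t+\epsilon)-\mu(t)\big)\,\xi^\top\xi_\epsilon$$
by $\epsilon$ and pass to the limit.

Put $z=Z\xi$, so that $\mu=z^\top Jz\le C|z|^2$. Because $\Pi\Psi_\beta(G^\top O)=0$, equation (1) gives
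$$\dot\mu=2\Gamma-2\lambda\mu+z^\top\dot Jz,\qquad \Gamma=\sum_{M=GV,\;G^\top O}\xi^\top M^\top\Psi_\beta(M)\xi. \tag{6}$$
For every $\delta>0$, the SVD of $M$ shows that
$$\xi^\top M^\top\Psi_\beta(M)\xi\ \ge\ (M\xi)^\top(MM^\top+\delta I)^{(\beta-1)/2}(M\xi). \tag{7}$$

**Step 3: The eigenvalue stays away from zero.** We claim that there are $t_0$ and $\mu_0>0$ such that $\dot\mu(t)>0$ whenever $t\ge t_0$, $\mu(t)<\mu_0$, and the derivative exists.

Otherwise there are times $t_i\to\infty$ with $\mu(t_i)\to0$ and $\dot\mu(t_i)\le0$. Pass to a subsequence along which the parameters converge and $z_i/|z_i|$ converges to a unit vector $\bar z=(o,v)$. At this limit point we have
$$\bar z^\top J\bar z\ge0,\qquad Z^\top J\bar z=0,\qquad Gv\in\operatorname{range}(GV),\qquad G^\top o\in\operatorname{range}(G^\top O). \tag{8}$$
The first relation follows from $\mu(t_i)>0$. The second holds because, at time $t_i$,
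$$|Z^\top Jz_i|/|z_i|=\mu(t_i)/|z_i|\le\sqrt{C\mu(t_i)}.$$
For the last two, (6) gives $\Gamma(t_i)\le C|z_i|^2$. Dividing (7) by $|z_i|^2$ and taking the limit gives
$$(Gv)^\top(GVV^\top G^\top+\delta I)^{(\beta-1)/2}(Gv)\le C\quad\text{for all }\delta>0.$$
Since $\beta<1$, letting $\delta\to0$ forces $Gv\in\operatorname{range}(GV)$. The argument for $G^\top o$ is identical.

Now apply (5). Injectivity of $G^\top$ and (8) give $o=Ux$ for some $x$. Also $\Pi Y=0$, since $Y=G^\top UD^{-1}$. Therefore
$$0=R^\top Z^\top J\bar z=\Sigma U^\top Gv+\Sigma Y^\top(G^\top o-\Pi v)=\Sigma D\,(Y^\top v+x).$$
So $Y^\top v=-x$, and
$$0\le\bar z^\top J\bar z=2x^\top DY^\top v-|\Pi v|^2=-2x^\top Dx-|\Pi v|^2.$$
Hence $x=0$, $\Pi v=0$ and $U^\top Gv=DY^\top v=0$. By (5) and (8), $Gv\in\operatorname{range}U$, so $Gv=0$. Then $v=\Pi v=0$ and $o=0$, contradicting $|\bar z|=1$. This proves the claim.

**Step 4: Conclusion.** The claim gives $\mu(t)\ge\min\{\mu(t_0),\mu_0\}$ for $t\ge t_0$. At every limit point, $S$ is therefore positive definite on a subspace of dimension $\nu$. On $\ker O$, however, $\xi^\top S\xi=-|\Pi V\xi|^2\le0$. Thus $\ker O$ has codimension at least $\nu$. ∎

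**Proof of Theorem 1.** *Part 1.* By Lemma 3, $U$ is square. Equation (5) gives $G=UDY^\top$, $W=U\Sigma^2Y^\top$ and $\Sigma^{1-\beta}=D^\beta/\lambda$. Together these are (2).

*Part 2.* At $\beta=1$, the dynamics are the gradient flow of the analytic function $H$. Every bounded trajectory of an analytic gradient flow converges (Łojasiewicz, 1984). At the limit, (5) gives $D=\lambda I$ and $W=U\Sigma^2Y^\top$, so $\langle G,W\rangle=\lambda\|W\|_\star$.

Write $\dot Z=A(t)Z$, where
$$A(t)=\begin{bmatrix}-\lambda I&G\\G^\top&-\lambda I\end{bmatrix}\longrightarrow\bar A.$$
Suppose $\bar A$ has positive eigenvalues. Let $\delta$ be the smallest of them, and let $P_+$ project onto the sum of their eigenspaces. Put $Q(z)=|P_+z|^2-|z-P_+z|^2$. Choose $t_0$ after which $\|A(t)-\bar A\|_{\rm op}\le\delta/4$. Along $\dot z=A(t)z$, whenever $t\ge t_0$ and $Q\ge0$,
$$\dot Q\ge2\delta|P_+z|^2-\tfrac\delta2|z|^2\ge\delta Q.$$
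Since $Z(t_0)$ is surjective, some $\xi$ has $Q(Z(t_0)\xi)>0$. Then $Z(t)\xi$ is unbounded, a contradiction. Hence $\|G\|_{\rm op}\le\lambda$ at the limit.

*Part 3.* Parts 1 and 2 imply $G\in\partial\Omega_\beta(W)$. With fixed attention, $\mathcal L$ is convex, so $W$ minimizes $\mathcal L+\Omega_\beta$. For two minimizers, monotonicity of $\partial\Omega_\beta$ and co-coercivity of the Lipschitz gradient $\nabla\mathcal L$ give, for some $c>0$,
$$0\le\langle G_1-G_2,W_1-W_2\rangle\le-c\|G_1-G_2\|_F^2.$$
So $G_1=G_2$. For $\beta<1$, equation (2) then determines the limit point. ∎

## B Proof of Section 3.2

**Useful notations.** We return to the original answer coordinates. For a rule dataset, let $P=I_n-\mathbf 1\mathbf 1^\top/n$. Let $E$ have $N$ columns and one row for each pair $(g,i)$, equal to $m_g^{-1/2}$ times the indicator of the subjects in group $g$ and class $i$. Its rows are orthonormal.

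We call a matrix *invariant* if it is unchanged by relabeling the classes and by permuting subjects of the same group and class. These operations preserve the loss.

Lemma 4 reduces the margins to a matrix indexed by the schema, and Lemma 5 computes their signs.

**Lemma 4.** *If $G$ is invariant, then $G=(\Lambda\otimes P)E$, where $\Lambda_{rg}>0$ for $r\in\mathcal R(g)$ and $\Lambda_{rg}=0$ otherwise. Moreover, $\Psi_\kappa(G)=(\Psi_\kappa(\Lambda)\otimes P)E$. If $W=(X\otimes P)E$, a subject $s$ of group $g$ has margin $\omega_{s,r}X_{rg}/\sqrt{m_g}$ on relation $r$ against every wrong answer.*

*Proof.* Every column of $G$ lies in $\mathcal H$. Invariance makes the relation columns constant on each $\mathcal A_r$, so they vanish. For a subject of group $g$ and class $i$, the block indexed by $\mathcal A_r$ must be a multiple of $Pe_i$, with a coefficient depending only on $r$ and $g$.

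This block is zero if $r\notin\mathcal R(g)$. Otherwise its $i$-th entry is $\omega_{s,r}(1-p(a_{r,i}\mid s,r))/|\mathcal D|>0$. The formula for $\Psi_\kappa(G)$ holds because $P$ is an orthogonal projector and $E$ has orthonormal rows. The margin formula follows by subtracting two logits. ∎

**Lemma 5.** *Let $\Lambda$ be a nonnegative matrix whose bipartite support graph is a tree. If row $r$ and column $g$ are at distance $2k+1$, then for every $\kappa\ge0$,*
$$\operatorname{sign}\Psi_\kappa(\Lambda)_{rg}=\operatorname{sign}\prod_{j=1}^k\big(\kappa-(2j-1)\big).$$

*Proof.* Put
$$A=\begin{bmatrix}0&\Lambda\\\Lambda^\top&0\end{bmatrix},\qquad F(x)=\operatorname{sign}(x)|x|^\kappa,\qquad F(0)=0.$$
Then $\Psi_\kappa(\Lambda)_{rg}=F(A)_{rg}$. Let $r=v_0,\dots,v_\ell=g$ be the path between them, where $\ell=2k+1$, and let $w>0$ be the product of its edge weights. Let $A_i$ be $A$ with $v_0,\dots,v_{i-1}$ deleted.

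For nonreal $\zeta$, block inversion gives
$$(\zeta-A)^{-1}_{v_0v_\ell}=(\zeta-A)^{-1}_{v_0v_0}\sum_u A_{v_0u}\,(\zeta-A_1)^{-1}_{uv_\ell}.$$
Only $u=v_1$ contributes, because no other neighbor of $v_0$ remains connected to $v_\ell$. Iterating,
$$(\zeta-A)^{-1}_{rg}=w\prod_{i=0}^\ell(\zeta-A_i)^{-1}_{v_iv_i}=w\prod_{i=0}^\ell\mathbb E\frac1{\zeta-\tau_i}. \tag{9}$$
Here the $\tau_i$ are independent, and the law of $\tau_i$ is the spectral measure of $A_i$ at $v_i$. Each law is symmetric about zero because the graph is bipartite.

**Case 1: $\kappa\ge\ell$.** For a polynomial $\varphi$, Cauchy's formula and (9) express $\varphi(A)_{rg}$ as $w$ times the expected divided difference $\varphi[\tau_0,\dots,\tau_\ell]$. By the Hermite–Genocchi formula (de Boor, 2005), this gives
$$\varphi(A)_{rg}=\frac w{\ell!}\,\mathbb E\,\varphi^{(\ell)}\Big(\sum_{i=0}^\ell t_i\tau_i\Big),$$
where $(t_i)$ is independent of $(\tau_i)$ and uniform on the probability simplex. Polynomial approximation extends the identity to $\varphi\in C^\ell$.

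We have $F\in C^\ell$ and, since $\ell$ is odd,
$$F^{(\ell)}(x)=\kappa(\kappa-1)\cdots(\kappa-\ell+1)|x|^{\kappa-\ell}.$$
This is nonnegative, and positive for $x\ne0$. Since $\mathbb E\tau_0^2=(A^2)_{rr}>0$, the sum $\sum_it_i\tau_i$ is nonzero with positive probability. Hence $F(A)_{rg}>0$. The product in the statement is also positive.

**Case 2: $\kappa<\ell$ is an odd integer.** Then $F(A)_{rg}=(A^\kappa)_{rg}=0$, since no walk of length $\kappa$ joins $r$ to $g$. The product also vanishes.

**Case 3: $2j-1<\kappa<2j+1$ for some $0\le j\le k$.** The substitution $u=|x|u'$ shows that, for a constant $c>0$,
$$F(x)=c\int_0^\infty u^{\kappa-2j}\,\frac{x^{2j+1}}{x^2+u^2}\,du.$$
The integral converges because $|\kappa-2j|<1$. The difference
$$\frac{x^{2j+1}}{x^2+u^2}-(-u^2)^j\frac{x}{x^2+u^2}$$
is a polynomial in $x$ of degree less than $\ell$, so it contributes nothing to the $(r,g)$ entry. Therefore
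$$F(A)_{rg}=(-1)^jc\int_0^\infty u^\kappa\,\big[A(A^2+u^2I)^{-1}\big]_{rg}\,du.$$
We have $A(A^2+u^2I)^{-1}=-\operatorname{Re}(\mathrm iu-A)^{-1}$. Symmetry of $\tau_i$ gives
$$\mathbb E(\mathrm iu-\tau_i)^{-1}=-\mathrm iu\,\mathbb E(u^2+\tau_i^2)^{-1}.$$
By (9), the integrand has sign $-(-\mathrm i)^{2k+2}=(-1)^k$. Thus $F(A)_{rg}$ has sign $(-1)^{k-j}$. Exactly $k-j$ factors of the product are negative. ∎

**Proof of Theorem 2.** *Invariance.* With fixed attention, the symmetries map minimizers of $\mathcal L+\Omega_\beta$ to minimizers. By Theorem 1(3), the limiting $G$ is invariant.

With trained attention and orthogonal initialization, let $\pi$ be one of the symmetries. The matrices $\pi Z(0)$ and $Z(0)$ have the same Gram matrix, so $\pi Z(0)=Z(0)Q$ for an orthogonal $Q$. The flow commutes with $\pi$ and with right multiplication by $Q$. Uniqueness gives $\pi Z(t)=Z(t)Q$ and $\pi\phi(t)=\phi(t)$. Hence $G$ and $\phi$ are invariant at every limit point. Lemma 4 applies in both cases.

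*The case $\beta<1$.* By (2) and Lemma 4, the margin is a positive multiple of $\Psi_\kappa(\Lambda)_{rg}$. Lemma 5 gives (3), because
$$\kappa-(2j-1)=\frac{2j+1}{1-\beta}\Big(\beta-\frac{2j-1}{2j+1}\Big).$$
If $\kappa=2j-1$, then $\Psi_\kappa(\Lambda)_{rg}$ is the total weight of the walks of length $2j-1$ from $r$ to $g$. On any connected schema, it is positive for $k<j$ and zero for $k\ge j$. This again agrees with (3).

*The case $\beta=1$.* Suppose the limit has $W=0$. Then $\nabla_\phi\mathcal L=0$, so stationarity gives $\phi=0$. Theorem 1(2) now contradicts the assumption on $\lambda$. Thus $W\ne0$.

Theorem 1(2) then implies that $\|G\|_{\rm op}=\lambda$ and that the column and row spaces of $W$ lie in the leading singular spaces of $G$. Since the schema is connected, the Perron–Frobenius theorem shows that the leading singular value of $\Lambda$ is simple, with positive unit singular vectors $u,v$. Hence
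$$W=(uv^\top\otimes B)E\qquad\text{for some }B=PBP.$$
Fix a group and one of its trained relations. The form of $G$ shows that all wrong answers have the same probability, which does not depend on the class. Therefore $B=bP$ for a scalar $b$ determined by $G$ and $\phi$. Finally, $0<\langle G,W\rangle=b\lambda(n-1)$. So $b>0$ and every margin is positive. With fixed attention, $G$ determines $W$, so the limit is independent of the initialization. ∎

**Proof of Corollary 1.** At every limit point, $W$ is a multiple of $(GG^\top)^{j-1}G$. Column $s$ of $G$ is supported on the answers to $\mathcal R(s)$, and column $r$ is supported on $\mathcal A_r$. Hence block $(r,r')$ of $GG^\top$ vanishes unless $r=r'$ or some subject is trained on both. A nonzero entry $W(a,s)$ with $a\in\mathcal A_r$ therefore requires $(s,r)$ to have at most $j-1$ hops. All other such entries vanish at every limit point of a bounded trajectory, so they tend to zero. ∎

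## C Proof of Section 3.3

### C.1 Proof of Theorem 3

Order the groups as (train, test). Let the columns of $B$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$, and put
$$Q_1=I_2\otimes B,\qquad Q_2=E^\top(I_2\otimes B),\qquad \hat O=Q_1^\top O,\qquad \hat V=Q_2^\top V.$$
Initially, the row spaces of $\begin{bmatrix}\hat O\\\hat V\end{bmatrix}$, $O-Q_1\hat O$ and $V-Q_2\hat V$ are mutually orthogonal. We prove by induction that this persists and that
$$\hat O\hat O^\top=\hat V\hat V^\top=\rho^2I,\qquad \hat O\hat V^\top=X\otimes I,$$
where $X\in\mathbb R^{2\times2}$ is symmetric and traceless. This holds initially with $X=0$.

The hypothesis gives $W=(X\otimes P)E$, so $G$ is invariant. By Lemma 4, $G=Q_1(\Lambda\otimes I)Q_2^\top$, where $\Lambda_{22}=0$ and the other entries are positive. Thus $\det\Lambda<0$. Its polar factor $F=\Psi_0(\Lambda)$ is a reflection of the plane, so it is symmetric and traceless.

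Write $\gamma=1-\eta\lambda$ for the current step. The two remainders are multiplied by $\gamma$. If $\rho=0$, both gradient terms vanish and the hypothesis persists. Otherwise,
$$\hat O_+=\gamma\hat O+\frac\eta\rho(F\otimes I)\hat V,\qquad \hat V_+=\gamma\hat V+\frac\eta\rho(F\otimes I)\hat O.$$
Orthogonality of the three row spaces is preserved, and
$$\hat O_+\hat O_+^\top=\hat V_+\hat V_+^\top=(\gamma^2\rho^2+\eta^2)I+\frac{\gamma\eta}\rho(XF+FX)\otimes I,$$
$$X_+=\gamma^2X+2\gamma\eta\rho F+\frac{\eta^2}{\rho^2}FXF.$$
For symmetric traceless $2\times2$ matrices, $XF+FX$ is a multiple of the identity. Also $X_+$ is symmetric and traceless. This completes the induction. The identity $X_{22}=-X_{11}$ and Lemma 4 give (4).

At the limit of the flow, $X=\lambda^{-2}\Psi_0(\Lambda)$ is traceless for the same reason, so (4) holds there too. This limit minimizes $\mathcal L$ over the operator-norm ball of radius $\lambda^{-2}$. The matrix of label indicators separates the data, so the minimum tends to zero as $\lambda\to0$. Hence $h_{\rm fact}\to\infty$ and $h_{\rm test}\to-\infty$, and the test loss diverges. ∎

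### C.2 Proof of Theorem 4

**Convergence.** Now take $\mathcal H=\mathbf 1^\perp\subset\mathbb R^{\mathcal A}$. Every answer $a$ labels a subject with a single training example. That subject's column of $G$ is a positive multiple of $e_a-p$, where $p$ has full support. As in Lemma 1, considering the largest coordinate shows that any $y$ with $y^\top G=0$ is constant. So $G$ always has column space $\mathcal H$, and the proof of Theorem 1 applies. Thus $W(t)$ converges to an invariant solution of (2).

**Reduction.** Number the groups $0,1,2$, where group $0$ is trained on both relations and group $g\in\{1,2\}$ on $r_g$. Invariance gives
$$G=(\Lambda\otimes P)E+G_0,\qquad W=(X\otimes P)E+W_0,$$
where $G_0$ and $W_0$ are invariant and their entries do not depend on class indices. The two kinds of summand have orthogonal row spaces and orthogonal column spaces. Hence (2) gives $X=c\Psi_\kappa(\Lambda)$ with $c>0$.

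Since the columns of $G$ span $\mathcal H$, the matrix $\Lambda$ has rank two. Put $C=\Lambda\Lambda^\top$ and $\alpha=(\kappa-1)/2\ge-1/2$. Then $X=K\Lambda$ with $K=cC^\alpha\succ0$.

For a subject $s$ of group $g$ and class $i$, and any $i'\ne i$, the entry $\Lambda_{rg}$ is a positive multiple of
$$\mathbb 1\{r\in\mathcal R(g)\}-\sum_{r'\in\mathcal R(g)}\big(p(a_{r,i}\mid s,r')-p(a_{r,i'}\mid s,r')\big).$$
Each difference is less than one and has the sign of $X_{rg}$. It follows that:

1. If $r\notin\mathcal R(g)$, then $\operatorname{sign}\Lambda_{rg}=-\operatorname{sign}X_{rg}$.
2. If $r\in\mathcal R(g)$ and $X_{rg}\le0$, then $\Lambda_{rg}>0$.
3. $\Lambda_{11},\Lambda_{22}>0$.

Since $X_{21}-K_{22}\Lambda_{21}=K_{12}\Lambda_{11}$, properties 1 and 3 give $\operatorname{sign}X_{21}=\operatorname{sign}K_{12}$. The same holds for $X_{12}$. Diagonalizing the positive definite $2\times2$ matrix $C$ gives
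$$\operatorname{sign}(C^\gamma)_{12}=\operatorname{sign}\gamma\cdot\operatorname{sign}C_{12}\qquad\text{for every real }\gamma.$$
As $\alpha$ has the sign of $\beta-1/3$, it suffices to prove $C_{12}>0$. Suppose instead that $C_{12}\le0$.

**Case 1: $\alpha\ge0$.** Then $K_{12}\le0$, so $\Lambda_{21},\Lambda_{12}\ge0$. Expanding $C_{12}$ gives $\Lambda_{10}\Lambda_{20}\le0$. If $\Lambda_{10}\le0\le\Lambda_{20}$, then
$$X_{10}=K_{11}\Lambda_{10}+K_{12}\Lambda_{20}\le0,$$
contradicting property 2. The other ordering is symmetric.

**Case 2: $\alpha<0$.** Then $K_{12}\ge0$, so $X_{21},X_{12}\ge0$ and $(K^{-1})_{12}\le0$. From $\Lambda=K^{-1}X$ and property 3, we get $X_{11},X_{22}>0$. Since $(XX^\top)_{12}=c^2(C^{2\alpha+1})_{12}\le0$, we must have $X_{10}X_{20}\le0$. If $X_{10}\le0\le X_{20}$, then
$$\Lambda_{10}=(K^{-1})_{11}X_{10}+(K^{-1})_{12}X_{20}\le0,$$
again contradicting property 2. The other ordering is symmetric.

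**Without group 2.** For $0<\beta<1$, the function $\mathcal L+\Omega_\beta$ is coercive and strictly convex. Its unique minimizer is invariant and satisfies (2). Since $\Lambda_{11}>0$, the matrix $\Lambda$ is nonzero.

If $\Lambda$ had rank one, $X$ would be a positive multiple of it, and property 1 would give $\Lambda_{21}=0$. Rank one would then force $\Lambda_{20}=X_{20}=0$, contradicting property 2. So $\Lambda$ has rank two, and the argument above applies with the terms for group 2 deleted. ∎

### C.3 Proof of Proposition 1

Put $\Gamma_l=-\nabla_{W_l}\mathcal L$. At a critical point of $H_L$, we have $\Gamma_l=\Psi_{1/\beta}(\lambda W_l)$. The chain rule gives $\Gamma_lW_l^\top=W_{l+1}^\top\Gamma_{l+1}$, so $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. The factors therefore have compact SVDs $W_l=U_l\Sigma U_{l-1}^\top$ with a common $\Sigma$.

The equations for $l=L$ and $l=1$ give $GU_0=U_LD$ and $G^\top U_L=U_0D$, where $D=\lambda^{1/\beta}\Sigma^{q-L}$. Hence
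$$G=U_LDU_0^\top+G_\perp,\qquad U_L^\top G_\perp=0,\quad G_\perp U_0=0.$$

Suppose $G_\perp$ has a singular value $\sigma>0$, with unit left and right singular vectors $u_L$ and $u_0$. Then $\Sigma$ has size less than $|\mathcal A|$, so each hidden layer contains a unit vector $u_l$ orthogonal to the columns of $U_l$. Adding $\epsilon u_lu_{l-1}^\top$ to every $W_l$ adds $\epsilon^Lu_Lu_0^\top$ to $W$. It changes $H_L$ by
$$-\sigma\epsilon^L+O(\epsilon^{2L})+O(\epsilon^q).$$
The assumption $(L-1)\beta<1$ means $q>L$, so this change is negative for small $\epsilon>0$.

At a local minimizer we therefore have $G_\perp=0$. Thus $W=c\Psi_\kappa(G)$ with $c>0$ and $\kappa=L/(q-L)$. This is the optimality condition for $\mathcal L$ plus a positive multiple of $\|W\|_{1+1/\kappa}^{1+1/\kappa}$, a strictly convex problem. Its solution is invariant, so Lemmas 4 and 5 apply. Finally, $\kappa-(2j-1)$ has the sign of $\beta-\frac{2j-1}{2j(L-1)+1}$. ∎
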